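# Tight Approximation of Fair Allocations in Network Congestion Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study minmax fair allocations of $n$ identical players in a network with one source and one sink. For linear costs, Chakrabarty, Mehta, Nagarajan and Vazirani gave a 3-prefix-sum approximation. We give a 2-prefix-sum approximation, and show that any smaller factor is $\mathcal{NP}$-hard to obtain, even for the minmax cost alone. For polynomial costs of degree $d$ with nonnegative coefficients, the threshold is exactly $2^d$. For linear costs we also give an $O(n^{2/3})$ coordinate-wise approximation, and rule out a factor of $\sqrt n/4$ in directed networks unless $\mathcal P=\mathcal{NP}$.

**Categories and Subject Descriptors**

F.2.2 [**Theory of Computation**]: Analysis of Algorithms and Problem Complexity

**Keywords**

Congestion games, Minmax fairness, Hardness of approximation

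## 1. INTRODUCTION

In a symmetric network congestion game [7, 14], $n$ identical players each travel from a common source to a common sink. The cost of an edge grows with the number of players on it, and a player pays for every edge of his path. When the costs are convex, a central planner can minimize the total cost by a min-cost flow computation. This may, however, leave some players much worse off than others.

Chakrabarty, Mehta, Nagarajan and Vazirani [3] therefore considered the *fair allocation*, which minimizes the largest cost, then the second largest, and so on. For linear costs they proved that finding it is $\mathcal{NP}$-hard, and that the social optimum is a 3-prefix-sum approximation to it (Theorems 3.1 and 3.2 of [3]). They asked whether another algorithm could achieve a smaller factor, or an approximation in each coordinate.

We answer both questions. For prefix sums we determine the best factor achievable in polynomial time, assuming $\mathcal P\ne\mathcal{NP}$. For coordinates we show that the best factor is polynomial in $n$ but sublinear. We do not determine its exponent.

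### Our Results

All results concern identical players with one source and one sink, and nonnegative, nondecreasing costs.

- Suppose that doubling the congestion of an edge multiplies its cost by at most $\gamma$. We find in polynomial time an allocation in which *every* player pays at most $\gamma$ times the *average* cost in the social optimum. This is a $\gamma$-prefix-sum approximation. The factor is 2 for affine costs, and $2^d$ for polynomials of degree $d$ with nonnegative coefficients. (Section 2)
- For affine costs, we give a $34\lceil n^{1/3}\rceil^2$ coordinate-wise approximation. (Section 3)
- For costs $a_el^d$, it is $\mathcal{NP}$-hard to approximate the minmax cost within any constant below $2^d$, both in undirected and in directed acyclic networks. For linear costs in directed acyclic networks, a $\sqrt n/4$ coordinate-wise approximation is $\mathcal{NP}$-hard to find. (Section 4)

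### Related Work

The best earlier factor that we know for the minmax cost comes from Christodoulou and Koutsoupias [4]. They showed that in symmetric games with affine costs, every pure Nash equilibrium is within $5/2$ of the minmax cost, and that this is tight for equilibria. For polynomials the corresponding bound is $d^{\Theta(d)}$. These bounds give algorithms, because Fabrikant, Papadimitriou and Talwar [7] compute an equilibrium in our setting by minimizing Rosenthal's potential. We know of no earlier constant-factor hardness result for linear costs.

The algorithm of Section 2 is that of [7], and our contribution there is the guarantee. Fotakis [8] used the optimality of the underlying min-cost flow to bound the *total* cost of the same allocation, obtaining $4/3$ for affine costs. Kleer and Schäfer [10] extended his result beyond networks. We start from the same optimality property, and compare costs edge by edge in the manner of Correa, Schulz and Stier-Moses [5]. Those authors also studied the maximum latency of nonatomic flows [6].

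Paccagnan and Gairing [13] found the approximation threshold for the total cost in general congestion games, an objective that is easy in our setting for convex costs. Bhaskar et al. [2], building on a construction of Dokka and Goerigk, show that min-max disjoint paths is hard to approximate. That problem forbids sharing an edge, whereas here sharing is always allowed at a moderate price. Prefix-sum and coordinate-wise approximation come from [9, 11].

### Notations and Problem Statement

We are given a directed or undirected network, possibly with parallel edges, a source $s$, a sink $t$, and a number of players $n$ in unary. Each edge $e$ has a nonnegative, nondecreasing, rational cost function $c_e$ on the positive integers, which can be evaluated in polynomial time. The costs are *affine* if $c_e(l)=a_el+b_e$ with $a_e,b_e\ge0$, and *linear* if all $b_e=0$. For $\gamma\ge1$, they are *$\gamma$-doubling* if
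$$c_e(2l)\le\gamma\,c_e(l)\qquad\text{for all } e \text{ and all } l\ge1.$$
Polynomials of degree at most $d$ with nonnegative coefficients are $2^d$-doubling.

An *allocation* gives each player a simple $s$-$t$ path. The *congestion* $l_e$ is the number of players using $e$, in either direction if $e$ is undirected. A player on path $P$ pays $\sum_{e\in P}c_e(l_e)$. The *cost vector* lists these payments in nonincreasing order.

We write $OPT$ for the least total cost, $F=(F_1\ge\dots\ge F_n)$ for the lexicographically smallest cost vector, and $OPT'=F_1$ for the minmax cost. Note that $OPT/n\le OPT'$. An allocation with cost vector $F$ is *fair*. An allocation with cost vector $X$ is an *$\alpha$-prefix-sum approximation* if $\sum_{j\le i}X_j\le\alpha\sum_{j\le i}F_j$ for all $i$. It is an *$\alpha$ coordinate-wise approximation* if $X_i\le\alpha F_i$ for all $i$.

## 2. PREFIX-SUM APPROXIMATION

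Let the costs be $\gamma$-doubling, and assume first that the network is directed. Following [7], replace each arc $e$ by $n+1$ parallel copies of capacity 1, with costs $c_e(1),\dots,c_e(n+1)$. Compute an integral min-cost $s$-$t$ flow of value $n$, and let $f_e$ be the total flow on the copies of $e$.

Removing flow from a directed cycle does not raise the cost. So we may assume that $f$ is acyclic, and that it uses the first $f_e$ copies of each arc $e$. In particular $f_e\le n$. The algorithm outputs any decomposition of $f$ into $n$ paths.

By the optimality conditions for min-cost flow [1, Chapter 9], there are node potentials $\pi$ such that every unused copy of an arc $e=(u,v)$ costs at least $\Delta_e:=\pi(v)-\pi(u)$, and every used copy costs at most $\Delta_e$. Hence
$$\Delta_e\le c_e(f_e+1)\ \text{ for all } e,\qquad c_e(f_e)\le\Delta_e\ \text{ if } f_e\ge1. \tag{1}$$
Along any $s$-$t$ path the $\Delta_e$ sum to $D:=\pi(t)-\pi(s)$. By (1), every player in our allocation pays at most $D$. It remains to bound $D$.

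**Lemma 2.1.** *For every arc $e$ and every integer $g\ge0$,*
$$g\,c_e(g)\ \ge\ g\Delta_e-(1-1/\gamma)f_e\Delta_e,$$
*where the left side is read as $0$ when $g=0$.*

**Proof:** By (1) we have $f_e\Delta_e\ge0$. So the claim holds if $g=0$ or $\Delta_e\le c_e(g)$.

Otherwise $0\le c_e(g)<\Delta_e\le c_e(f_e+1)$, which forces $1\le g\le f_e$. Choose $j\ge1$ with $2^{j-1}g\le f_e<2^jg$. Since these are integers, $f_e+1\le2^jg$, and so
$$\Delta_e\le c_e(2^jg)\le\gamma^jc_e(g).$$
Using $1-x^j\le j(1-x)$ for $x\in[0,1]$, and then $jg\le2^{j-1}g\le f_e$, we get
$$g\big(\Delta_e-c_e(g)\big)\le(1-\gamma^{-j})\,g\Delta_e\le(1-1/\gamma)\,jg\Delta_e\le(1-1/\gamma)f_e\Delta_e.\qquad■$$

**Lemma 2.2.** $D\le\gamma\,OPT/n$.

**Proof:** Let $g_e$ be the congestions in a social optimum. Both $f$ and $g$ are sums of $n$ paths from $s$ to $t$, so $\sum_ef_e\Delta_e=\sum_eg_e\Delta_e=nD$. Summing Lemma 2.1 over all arcs gives
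$$OPT\ge nD-(1-1/\gamma)nD=nD/\gamma.\qquad■$$

If the network is undirected, replace each edge by two opposite arcs with the same cost function. This does not increase $OPT$. The acyclic flow $f$ uses at most one arc of each pair, so its paths have the same costs in the undirected network. We have proved

**Theorem 2.3.** *If the costs are $\gamma$-doubling, an allocation in which every player pays at most $\gamma\,OPT/n$ can be found in polynomial time.*

**Corollary 2.4.** *This allocation is a $\gamma$-prefix-sum approximation to the fair allocation. The factor is $2$ for affine costs, and $2^d$ for polynomials of degree at most $d$ with nonnegative coefficients.*

**Proof:** Let $X$ be its cost vector and $Y$ any other cost vector. The $i$ largest entries of $Y$ have average at least $OPT/n$. Hence $\sum_{j\le i}X_j\le i\gamma\,OPT/n\le\gamma\sum_{j\le i}Y_j$. ■

**Remark:** The proof allows a different $Y$ for each $i$. So one allocation is within a factor $\gamma$ of the best possible sum of the $i$ largest costs, for all $i$ at once.

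## 3. COORDINATE-WISE APPROXIMATION

In this section the costs are affine. Theorem 2.3 does not suffice here, because some players may pay far less than the average in the fair allocation. We will reserve a shortest path for a small group, and steer the other players away from it. We first show that this is possible whenever it is needed.

Put $k=\lceil n^{1/3}\rceil$ and $z=k^2$. For a set $E'$ of edges write $a(E')=\sum_{e\in E'}a_e$. Let $P^*$ be an $s$-$t$ path minimizing $\sum_{e\in P^*}c_e(1)$. For the analysis, fix a fair allocation in which player $i$ uses path $Q_i$ and pays $F_i$, and put $M=F_1$ and $\mu=F_n$. Then
$$a(P^*)\le\sum_{e\in P^*}c_e(1)\le\mu,\qquad a(Q_n)\le\sum_{i=1}^na(Q_i\cap Q_n)\le\mu. \tag{2}$$

We use the following *copying* operation. Take $r$ players who each pay at most $y$ in the fair allocation, and an integer $q$ with $qr\ge n$. Route all $n$ players on their paths, using each of the $r$ paths at most $q$ times. No congestion grows by more than a factor $q$, so everyone pays at most $qy$. Copying the cheapest player, or the $z$ cheapest players when $z\le n$, gives
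$$M\le n\mu,\qquad M\le kF_{n-z+1}. \tag{3}$$

### 3.1 Structure of Fair Allocations

**Lemma 3.1.** *If $M>(3z+1)\mu$, then at least $z$ players $i$ satisfy $a(Q_i\cap P^*)\le3\mu/k$.*

**Proof:** By (3) we have $\mu>0$. Suppose that fewer than $z$ players satisfy the inequality. We will improve the fair allocation by moving some players to $Q_n$.

Let $S_0$ consist of player 1, the players with $a(Q_i\cap P^*)\le3\mu/k$, and the players with $a(Q_i\cap Q_n)>\mu/z$. By (2) there are fewer than $z$ players of the last kind, so $|S_0|\le2z$.

Build a set $S_1$ greedily, starting from the empty set. As long as some player $i\notin S_0\cup S_1$ has $\sum_{j\in S_1}a(Q_i\cap Q_j)<3\mu$, add him to $S_1$.

We claim that $|S_1|<z$. Otherwise, let $R$ be the first $z$ players added, and let $g_e$ be the number of them using $e$. By (2) and the greedy rule,
$$\sum_{e\in P^*}a_eg_e^2=\sum_{i\in R}a(Q_i\cap P^*)+2\sum_{i,j\in R,\ i<j}a(Q_i\cap Q_j\cap P^*)\le z\mu+6z\mu.$$
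The Cauchy–Schwarz inequality then gives
$$\Big(\sum_{e\in P^*}a_eg_e\Big)^2\le a(P^*)\cdot7z\mu\le7z\mu^2.$$
But $R$ is disjoint from $S_0$, so $\sum_{e\in P^*}a_eg_e>z\cdot3\mu/k=3k\mu$. Its square therefore exceeds $9z\mu^2$. This contradiction proves the claim.

Now move every player of $S=S_0\cup S_1$ to $Q_n$. Since $|S|\le3z$, each of them pays at most
$$\mu+|S|\,a(Q_n)\le(3z+1)\mu<M.$$
The cost of a player $i\notin S$ changes by
$$|S|\,a(Q_i\cap Q_n)-\sum_{j\in S}a(Q_i\cap Q_j)\le3z\cdot\frac\mu z-3\mu=0,$$
because $i\notin S_0$ and the greedy process has stopped. So nobody pays more than $M$. As $1\in S$, fewer players than before pay exactly $M$. This contradicts fairness. ■

### 3.2 The Algorithm

Let $A_0$ be the allocation of Theorem 2.3 and let $M_0$ be its largest cost, so that $M\le M_0\le2M$. If $z>n$ we output $A_0$, in which everyone pays at most $2n\mu\le2z\mu$ by (3).

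Otherwise we build a candidate $A_j$ for each $j=1,\dots,n$. Add the constant toll $zja_e$ to the cost of each edge $e\in P^*$. The costs remain affine, so we can apply Theorem 2.3 with $\gamma=2$. Then remove the tolls and move any $z$ players to $P^*$. The result is $A_j$.

Call a candidate *admissible* if its largest cost is at most $17kM_0$. Among the admissible members of $A_0,\dots,A_n$, we output one whose $z$-th smallest cost is least.

**Lemma 3.2.** *If $z\le n$, some admissible candidate has $z$ players who each pay at most $9z\mu$.*

**Proof:** If $M\le(3z+1)\mu$, then everyone in the admissible candidate $A_0$ pays at most $2M\le8z\mu$.

Otherwise let $j=\lceil M/\mu\rceil$. Then $j\le n$ by (3), and $M\le j\mu\le2M$. Copy $z$ players given by Lemma 3.1, with $q=k$. In the resulting allocation everyone pays, tolls included, at most
$$kM+zj\cdot3\mu/k\le4kj\mu.$$
So the allocation that Theorem 2.3 returns for the tolled costs charges each player at most $8kj\mu$. Each of its paths $Q$ therefore has untolled cost at most $16kM$. Its toll is $zj\,a(Q\cap P^*)$, so also $a(Q\cap P^*)\le8\mu/k$.

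After $z$ players are moved to $P^*$, an unmoved player pays at most $16kM+z\mu\le17kM$. A moved player pays at most
$$\sum_{e\in P^*}c_e(z)+n\cdot\frac{8\mu}k\le z\mu+8z\mu=9z\mu.$$
Since $9z\mu\le3M$, the candidate $A_j$ is admissible. ■

Let $X$ be the cost vector of the output. For $i>n-z$, Lemma 3.2 gives $X_i\le9z\mu\le9zF_i$. For $i\le n-z$, admissibility and (3) give
$$X_i\le34kM\le34zF_{n-z+1}\le34zF_i.$$
This yields

**Theorem 3.3.** *If the costs are affine, a $34\lceil n^{1/3}\rceil^2$ coordinate-wise approximation to the fair allocation can be found in polynomial time.*

## 4. COMPUTATIONAL COMPLEXITY

### 4.1 The Minmax Cost

We now show that the factor in Corollary 2.4 is optimal. Fix a rational $\gamma>1$ and a nondecreasing, polynomial-time computable cost function $c$ with
$$c(2^j)=\gamma^j\qquad\text{for all integers } j\ge0.$$
The main example is $c(l)=l^d$ with $\gamma=2^d$.

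**Theorem 4.1.** *Fix $\varepsilon$ with $0<\varepsilon<\gamma-1$. It is $\mathcal{NP}$-hard to distinguish $OPT'\le1+\varepsilon$ from $OPT'\ge\gamma$ when every cost function is a positive multiple of $c$. This holds both for undirected networks and for directed acyclic networks.*

In the reduction, large groups of players choose a truth assignment by congesting the false literals. A much smaller group crosses each clause, and does so almost for free only if the clause is satisfied. We arrange copies of the formula in a tree, so that for an unsatisfiable formula some player crosses an unsatisfied clause at every level.

**Proof:** Satisfiability is $\mathcal{NP}$-complete when every clause has two or three literals and every variable occurs at most three times [15]. Take such a formula, with $r$ variables and $m$ clauses.

Fix a rational $\delta$ with $0<\delta\le\min(1,\varepsilon/8)$. Fix positive integers $h$ and $q$ with
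$$(h-1)\delta\ge\gamma^3,\qquad\gamma^{1-q}\le\delta/h.$$
These are constants. Let $K$ be the least power of two with $K\ge2^{q+4}rhm^h$, and put $N_j=K^{h-j+1}$ for $1\le j\le h$.

*Construction.* A *block of level $j$* is attached to a given node, its *root*. It has the following new nodes and edges.

- For each variable $x$ there is a node $v_x$, joined to $s$ by $N_j$ parallel *entry edges* of cost $c(l)$.
- Two internally disjoint paths of four edges lead from $v_x$ to the root. They are the *rails* of the literals $x$ and $\bar x$. Each rail edge costs $\delta\,c(l)/c(N_j)$.
- For each clause $C$ there is a node $w_C$. For each literal of $C$, a *connector* of cost $\gamma\,c(l)/c(N_j/16)$ joins $w_C$ to an internal node of that literal's rail. Distinct connectors use distinct rail nodes. This is possible because a rail has three internal nodes.

There is one block of level 1, with root $t$. For $j<h$, every clause node of every block of level $j$ is the root of one block of level $j+1$. The number $n$ of players equals the number of entry edges.

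There are at most $hm^h$ blocks, so the instance has polynomial size. The number of entry edges in levels greater than $j$ is at most
$$rhm^h\cdot N_j/K\le N_j/2^{q+4}. \tag{4}$$

For the directed version, orient entry edges away from $s$, rails towards their roots, and connectors towards the rails. This orientation is acyclic. Every directed allocation is an undirected allocation with the same costs. It therefore suffices to give a good directed allocation for a satisfiable formula, and to exclude good undirected allocations for an unsatisfiable one.

*The formula is satisfiable.* Fix a satisfying assignment and put one player on each entry edge. A player entering at $v_x$ follows the rail of the false literal of $x$ to the root. Whenever he reaches a clause node $w_C$, he takes the connector to a true literal of $C$ and follows that rail to its root. He eventually reaches $t$.

In a block of level $j$, each edge of a false rail has congestion $N_j$ and costs $\delta$. Connectors and true rails carry only players who entered at greater levels. By (4), a connector costs at most $\gamma^{1-q}\le\delta/h$, and an edge of a true rail costs at most $\delta\gamma^{-q-4}\le\delta/h$.

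A player pays $1+4\delta$ in the block where he enters. He then uses at most four edges in each of fewer than $h$ further blocks. His cost is at most $1+8\delta\le1+\varepsilon$.

*The formula is unsatisfiable.* Suppose that in some undirected allocation everyone pays less than $\gamma$. Each player uses exactly one entry edge. No entry edge is shared, because $c(2)=\gamma$. So every entry edge carries exactly one player. Likewise a connector of level $j$ carries fewer than $N_j/16$ players, since otherwise it would cost at least $\gamma$.

Consider a node $v_x$ in a block of level $j$. At least $N_j/2$ of the players entering there start along the same rail. Choose such a rail and call it *heavy*. As paths are simple, these players follow it to the root unless they leave by one of its at most three connectors. So each of its edges has congestion at least $N_j/2-3N_j/16\ge N_j/4$, and costs at least $\delta/\gamma^2$.

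In any block, making the literals with heavy rails false defines a truth assignment. It fails to satisfy some clause. So every block has a *bad* clause node, all of whose connectors lead to heavy rails.

Let $B_1$ be the block of level 1. For $j<h$, let $w_j$ be a bad clause node of $B_j$, and let $B_{j+1}$ be the block with root $w_j$. Take a player who enters in $B_h$.

Once $s$ is deleted, $w_j$ separates $B_{j+1}$ and its descendants from $t$. So this player visits $w_j$, and since his path is simple, he leaves it by a connector of $B_j$. At the other end of that connector, the only other edges belong to a heavy rail. He thus uses an edge of a heavy rail in each of $B_1,\dots,B_{h-1}$. He pays at least $(h-1)\delta/\gamma^2\ge\gamma$, a contradiction. ■

**Corollary 4.2.** *Assume $\mathcal P\ne\mathcal{NP}$. For both the minmax cost and prefix-sum approximation, the least constant factor achievable in polynomial time is exactly*

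- *$2$ for linear costs, and also for affine costs;*
- *$2^d$ for polynomials of degree at most $d$ with nonnegative coefficients, for each fixed $d\ge1$;*
- *$\gamma$ for $\gamma$-doubling costs, for each fixed rational $\gamma>1$.*

**Proof:** An $\alpha$-prefix-sum approximation has largest cost at most $\alpha\,OPT'$. So Corollary 2.4 gives all the upper bounds, and it suffices to prove the lower bounds for the minmax cost. For a factor $\alpha<\gamma$, apply Theorem 4.1 with $\alpha(1+\varepsilon)<\gamma$. In the three cases take $c(l)=l$, $c(l)=l^d$ and $c(l)=\gamma^{\lceil\log_2l\rceil}$. ■

### 4.2 Coordinate-wise Approximation

**Theorem 4.3.** *Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm finds a $\sqrt n/4$ coordinate-wise approximation to the fair allocation, even in directed acyclic networks with linear costs.*

We combine Braess's network with a chain of parallel arcs of the kind used in [3, 12].

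**Proof:** We reduce from Partition: given positive integers $w_1,\dots,w_p$ with even sum $2B$, decide whether some subset has sum $B$. Put $W=2B$ and $\lambda=pW+B$. Let $H$ be a chain of $p$ links, where link $i$ consists of two parallel arcs with coefficients $W$ and $W+w_i$. Every player crossing $H$ pays an integer that is at least $pW\ge\lambda/2$.

Let $\kappa$ be the largest number of players that $H$ can carry with all costs at most $\lambda$. Clearly $\kappa\ge1$. Two players together pay $2W+w_i$ on link $i$ if they use different arcs, and at least $4W>2W+w_i$ otherwise. So both pay at most $\lambda$ exactly when they use different arcs on every link and divide the $w_i$ equally. In that case both pay exactly $\lambda$, and a third player would raise one of their costs. Hence $\kappa=2$ for a yes-instance and $\kappa=1$ for a no-instance.

Fix any integer $K\ge4$, and put
$$A=(K+1)^2,\qquad n=2A+2K+1,\qquad\delta=\lambda/A,\qquad\eta=1/(2nA).$$
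The network has $K$ copies of $H$ in parallel from $s$ to $t$. It also has two nodes $u,v$ and the following arcs:

- arcs $(s,u)$ and $(v,t)$ with coefficient $\eta$;
- an arc $(u,v)$ with coefficient $\delta$;
- $A$ parallel arcs $(u,t)$ and $A$ parallel arcs $(s,v)$, all with coefficient $\lambda$.

In an allocation, let $x_1$, $x_2$ and $y$ count the players on routes of the form $s,u,t$ and $s,v,t$ and $s,u,v,t$ respectively. Call the last group the *middle* players. Since $2\eta n\le\delta$, a middle player pays between $\delta y$ and $\delta(y+1)$. Every other player pays at least $\lambda/2$.

Put $y^*=2K+1-\kappa K$. This is $1$ for a yes-instance and $K+1$ for a no-instance. We claim that a fair allocation has $y=y^*$.

To see this, send $\kappa$ players through each copy of $H$ at cost at most $\lambda$, one player over each of the $2A$ arcs $(u,t)$ and $(s,v)$, and $y^*$ players through the middle. As $\delta(K+2)\le\lambda$, this shows that
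$$OPT'\le\lambda+\eta(A+y^*)<\lambda+1\le2\lambda. \tag{5}$$
So in a fair allocation each copy of $H$ carries at most $\kappa$ players, and no arc $(u,t)$ or $(s,v)$ is shared. Hence
$$x_1,x_2\le A,\qquad x_1+x_2+y\ge2A+y^*.$$
If $x_1=x_2=0$, the middle players would pay more than $2A\delta=2\lambda$, contrary to (5). So some player pays $\lambda+\eta(\max(x_1,x_2)+y)$, and (5) gives $\max(x_1,x_2)+y\le A+y^*$. These inequalities force $x_1=x_2=A$ and $y=y^*$, as claimed. In particular, the last $y^*$ coordinates of $F$ are at most $\delta(y^*+1)$.

Now take any $K/2$ coordinate-wise approximation, and let it have $y$ middle players. It has $y^*$ players who each pay at most
$$\frac K2\,\delta(y^*+1)\le\frac{K(K+2)}2\,\delta<\frac{A\delta}2=\frac\lambda2.$$
They must be middle players, so $y^*\le y\le\frac K2(y^*+1)$. Thus $y\le K$ for a yes-instance and $y\ge K+1$ for a no-instance. Counting the middle players therefore decides Partition.

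Finally, $n=2K^2+6K+3\le4K^2$, so $\sqrt n/4\le K/2$. Since $K\ge4$ was arbitrary, the conclusion also applies to algorithms that guarantee this factor only for large $n$. ■

## 5. CONCLUSIONS

For identical players in a network with one source, one sink and linear costs, the best prefix-sum factor achievable in polynomial time is 2, unless $\mathcal P=\mathcal{NP}$. The same holds for the minmax cost. For polynomials of degree $d$ with nonnegative coefficients the threshold is $2^d$. In each case a single min-cost flow computation attains it.

Coordinate-wise approximation is much harder. For linear costs in directed networks, and under the same assumption, the best factor lies between $\Omega(\sqrt n)$ and $O(n^{2/3})$. We leave open the exact exponent, and the coordinate-wise problem for costs of higher degree.

## 6. REFERENCES

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

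[2] U. Bhaskar, K. Eickhoff, L. Kauther, J. Matuschke, B. Peis, and L. Vargas Koch. On the approximability of train routing and the min-max disjoint paths problem. In *Proc. of ESA 2025*. arXiv:2507.03687.

[3] D. Chakrabarty, A. Mehta, V. Nagarajan, and V. Vazirani. Fairness and optimality in congestion games. In *Proc. of EC 2005*.

[4] G. Christodoulou and E. Koutsoupias. The price of anarchy of finite congestion games. In *Proc. of STOC 2005*.

[5] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses. Selfish routing in capacitated networks. *Mathematics of Operations Research*, 29(4):961–976, 2004.

[6] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses. Fast, fair, and efficient flows in networks. *Operations Research*, 55(2):215–225, 2007.

[7] A. Fabrikant, C. Papadimitriou, and K. Talwar. The complexity of pure Nash equilibria. In *Proc. of STOC 2004*.

[8] D. Fotakis. Congestion games with linearly independent paths: Convergence time and price of anarchy. *Theory of Computing Systems*, 47(1):113–136, 2010.

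[9] J. Kleinberg, Y. Rabani, and É. Tardos. Fairness in routing and load balancing. *J. Comput. Syst. Sci.*, 63(1):2–20, 2001.

[10] P. Kleer and G. Schäfer. Potential function minimizers of combinatorial congestion games: Efficiency and computation. In *Proc. of EC 2017*.

[11] A. Kumar and J. Kleinberg. Fairness measures for resource allocation. In *Proc. of FOCS 2000*.

[12] C.-L. Li, S. T. McCormick, and D. Simchi-Levi. The complexity of finding two disjoint paths with min-max objective function. *Discrete Applied Mathematics*, 26(1):105–115, 1990.

[13] D. Paccagnan and M. Gairing. In congestion games, taxes achieve optimal approximation. In *Proc. of EC 2021*. arXiv:2105.07480.

[14] R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 2:65–67, 1973.

[15] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1):85–89, 1984.
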